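# POINTWISE DIVERGENCE IN A HILBERT SPACE EXTREMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

This note concerns the following consequence of a theorem of Marvin Rosenblum [11, Theorem 2], which grew out of work of Davis [4] on approximation by analytic functions.

Give the unit circle normalized Lebesgue measure. Let $P$ be the projection of $L^2$ on $H^2$, and let $T_\varphi b=P(\varphi b)$ for $b\in H^2$. Call a measurable function $w$ a *weight* if $0\le w\le1$ and $E=\{w>0\}$ has positive measure. Fix $g\in H^2$ and $0<M<\|g\|$.

*Then the infimum in*
$$(\beta)\qquad \inf\Big\{\int|g-b|^2w:\ b\in H^2,\ \|b\|\le M\Big\}$$
*is attained only at $f_\lambda=(T_w+\lambda I)^{-1}T_wg$, where $\lambda>0$ is determined by $\|f_\lambda\|=M$.*

This is the case $B=\sqrt w\,P$, $h=Bg$ of Rosenblum's theorem. As $M$ increases to $\|g\|$, $\lambda$ decreases to zero and $f_\lambda\to g$ in norm. The extremal elements thus recover $g$ from its values on $E$. Since the solution of $(\beta)$ is exact, there is no constant to improve. We ask instead whether the recovery can be improved to convergence almost everywhere. (The map $\lambda\mapsto f_\lambda$ is real analytic, so we may take $f_\lambda(\zeta)$ continuous in $\lambda$ for almost every $\zeta$.)

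We construct a $C^\infty$ weight and a function $g$ for which $f_\lambda$ is unbounded at almost every point off $E$. We then show that this cannot happen if $\log w$ is integrable over $E$. The example can be made to satisfy any prescribed integrability condition of lower order, so the logarithm is the exact threshold among such conditions.

For $w=\chi_E$ the $f_\lambda$ are given by Patil's form [9] of the Carleman–Goluzin–Krylov formula [6], and Patil proved their convergence in norm. Related extremal problems go back to Krein and Nudelman [7]; see [2] for their history and for weighted versions. When $E$ is an arc, Baratchart, Grimm, Leblond and Partington [1] obtained rates of convergence and pointwise results. For an unrestricted operator $B$, divergence follows easily from Menshov's divergent orthogonal series. We know of no earlier example for $(\beta)$, and of no earlier criterion for general weights.

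Our first result is

**Theorem 1.** *Let $\Psi\ge0$ be nondecreasing on $[0,\infty)$, with $\Psi(t)=o(t)$ as $t\to\infty$, and let $0<\varepsilon<1$. There are a $C^\infty$ weight $w$ and a function $g$, belonging to $H^p$ for every $p<\infty$, such that*
$$|E|<\varepsilon,\qquad \int_E\Psi\Big(\log\frac1w\Big)<\infty,$$
*and $\limsup_{\lambda\to0}|f_\lambda(\zeta)|=\infty$ for almost every $\zeta\notin E$.*

Put $R^w_\lambda=(I+T_w/\lambda)^{-1}$, so that $g-f_\lambda=R^w_\lambda g$. The *outer function belonging to* $(w,\lambda)$ is the outer function $q$ with $|q|^{-2}=1+w/\lambda$ and $q(0)>0$. The factorization $I+T_w/\lambda=T_{1/\bar q}T_{1/q}$ gives the familiar formula
$$R^w_\lambda P\varphi=qP(\bar q\varphi),\qquad\varphi\in L^2.\tag{1.1}$$

The proof of Theorem 1 uses two lemmas. In the first, a row of short arcs is damped one arc at a time, which spoils the cancellation in the Cauchy integral at the moving front. The logarithmic spacing comes from Mnatsakanyan's lower bound for Malmquist–Takenaka series [8]. The second lemma shows that the resolvents of a single Toeplitz operator can carry out this damping.

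For large $n$ write $\zeta=e^{2\pi ix/n}$ and $\eta=c_0/\log n$. In the coordinate $x$, for $1\le k\le n$, let
$$S_k=[k,k+\eta],\qquad S=\bigcup_kS_k,\qquad \Gamma_k=[k+\sqrt\eta,\ k+1-\sqrt\eta],$$
$$u_k=\sum_{j\le k}(2-2^{j-k})\chi_{S_j},\qquad o_k=\exp(-u_k-i\tilde u_k).$$
The tilde denotes the conjugate function.

**Lemma 1.** *There is an absolute $c_0>0$ such that, for all large $n$ and $\eta n\le k\le(1-\eta)n$, we have $|P(\bar o_k\chi_S)|>c_0/20$ on $\Gamma_k$.*

**Proof.** Conjugation has kernel $n^{-1}\cot(\pi(x-y)/n)$ with respect to $dy$. On $S_j$, $j>k$, this gives $|\tilde u_k|\le C\eta\log n=Cc_0$. Fix $c_0$ so that $Cc_0\le1/2$. Then $F=\chi_S\operatorname{Re}o_k$ is at least $3/4$ on these arcs, while $|F|\le1/e$ on $S_j$ for $j\le k$.

Let $x\in\Gamma_k$. The kernel is positive on the $\lfloor\eta n\rfloor$ arcs immediately to the left of $x$, and negative on the same number to the right. Over either group the integral of its modulus is
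$$\pi^{-1}\eta\log(\eta n)+O(\sqrt\eta)=c_0/\pi+o(1).$$
The remaining arcs contribute $O(\eta\log(1/\eta))=o(1)$. Hence
$$-\tilde F(x)\ge(3/4-1/e)c_0/\pi-o(1)>0.12\,c_0 .$$
Now use $2P\varphi=\varphi+i\tilde\varphi+\int\varphi$ for $\varphi=\bar o_k\chi_S$. This function vanishes on $\Gamma_k$, has real part $F$, and satisfies $|\int\varphi|\le\eta$. ∎

**Lemma 2.** *Fix a large $n$. For large integers $L$ put $\lambda_k=\exp(-L(1-2^{-k-1}))$, $0\le k\le n$. There are $C^\infty$ weights $v=v_L$, each positive exactly on a finite union of arcs, with the following properties.*

(i) *As $L\to\infty$, both $|\{v>0\}|$ and $\int_{v>0}\Psi(\log(1/v))$ tend to zero, and $\|v\|_{C^r}=O(e^{-L/3})$ for every $r$.*

(ii) *Let $q_k$ belong to $(v,\lambda_k)$. For large $L$, $\max_k|P(\bar q_k\chi_S)|>c_0/20$ outside a set of measure at most $3\sqrt\eta$.*

**Proof.** Inside $S_j$ place $L$ equal and equally spaced arcs of total measure $2^{j+2}|S_j|/L$, and put $v=\lambda_{j-1}$ on them. At both ends of each arc attach a collar of length $L^{-3}$, on which $v$ falls smoothly to zero. On all collars use rescaled copies of one profile with integrable logarithm, for instance one equal to $\exp(-t^{-1/2})$ near its zero. Put $v=0$ elsewhere.

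The arcs have total measure $O(1/L)$ and the collars $O(L^{-2})$. Since $\Psi(t)\le C(1+t)$, the integral in (i) is $O(\Psi(L)/L)+O(1/L)$. Also $\|v\|_{C^r}=O(L^{3r}e^{-L/2})$. This proves (i).

On the arcs in $S_j$,
$$-\log|q_k|=\tfrac12\log(1+\lambda_{j-1}/\lambda_k)=\tfrac L2(2^{-j}-2^{-k-1})_++O(1),$$
and on the collars $-\log|q_k|=O(L)$. So $-\log|q_k|$ converges to $u_k$ weakly as a measure. Then $q_k\to o_k$ at each point of the disc, and since $|q_k|\le1$, also weakly in $L^2$.

The Cauchy kernels at points of $\Gamma_k$, restricted to $S$, form a compact subset of $L^2(S)$. Hence $P(\bar q_k\chi_S)\to P(\bar o_k\chi_S)$ uniformly on $\Gamma_k$. The arcs $\Gamma_k$ admitted in Lemma 1 omit measure at most $2\sqrt\eta+2\eta+O(1/n)$, and (ii) follows. ∎

**Proof of Theorem 1.** Put $N=L^2$ and $(V\varphi)(\zeta)=\zeta^N\varphi(\zeta^{2N})$. The functions $|V\varphi|$ and $|\varphi|$ have the same distribution. If $\gamma$ is a trigonometric polynomial of degree less than $N$, then $P(\gamma V\varphi)=\gamma VP\varphi$. By Jackson's approximation theorem, every $\gamma\in C^1$ therefore satisfies
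$$\|P(\gamma V\varphi)-\gamma VP\varphi\|\le CN^{-1}\|\gamma'\|_\infty\|\varphi\|.\tag{1.2}$$

We construct $w=\sum w_r$ and $g=\sum g_r$ by induction, together with tolerances $\delta_r>0$. At stage $r$ let $W=\sum_{j<r}w_j$ and $G=\sum_{j<r}g_j$. The support $K$ of $W$ is a finite union of arcs. Choose a smooth $\psi$, $0\le\psi\le1$, that vanishes near $K$ and equals $1$ on $\{W=0\}$ except on a set of measure at most $2^{-r}$. Put
$$w_r(\zeta)=v_L(\zeta^{2N}),\qquad g_r=rP(\psi V\chi_S).$$

By the theorem of M. Riesz, $\|g_r\|_p\le C_pr\eta^{1/p}$ for $1<p<\infty$. Choosing first $n$ and then $L\ge r$ large, we arrange that $3\sqrt\eta\le2^{-r}$ and that each of
$$\|g_r\|_{2r},\qquad\|w_r\|_{C^r},\qquad|\{w_r>0\}|,\qquad\int_{w_r>0}\Psi(\log(1/w_r))$$
is less than $2^{-r}\min(\varepsilon,\delta_1,\dots,\delta_{r-1})$. We remain free to increase $L$.

The outer function belonging to $(W+w_r,\lambda_k)$ is $\gamma_k(\zeta)q_k(\zeta^{2N})$, where $\gamma_k$ is outer and $\log|\gamma_k|$ is $O(L)$ and supported in $K$. Thus $|\gamma_k|=1$ off $K$ and $\|(\bar\gamma_k\psi)'\|_\infty=O(L)$. By (1.1) and (1.2),
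$$\big\|R^{W+w_r}_{\lambda_k}g_r-r\psi\,q_k(\zeta^{2N})\,VP(\bar q_k\chi_S)\big\|=O(1/L).$$
Here $|q_k(\zeta^{2N})|=1$ where $w_r=0$. Moreover $\|R^{W+w_r}_{\lambda_k}G\|^2\le\langle R^W_{\lambda_k}G,G\rangle$, which tends to zero as $L\to\infty$. For large $L$, Lemma 2(ii) now gives
$$\max_k\big|R^{W+w_r}_{\lambda_k}(G+g_r)\big|>c_0r/20-1\tag{1.3}$$
on $\{W+w_r=0\}$, except on a set of measure at most $3\cdot2^{-r}$.

For fixed $\lambda$, the vector $R^w_\lambda g$ depends continuously on $(w,g)\in L^\infty\times H^2$. Choose $\delta_r$ so that perturbing $W+w_r$ and $G+g_r$ by at most $\delta_r$ changes the left side of (1.3) by at most $1$, except on a set of measure at most $2^{-r}$. This completes the induction.

The sums $w$ and $g$ have the required smoothness and integrability, and $|E|<\varepsilon$. By the Borel–Cantelli lemma, for almost every $\zeta\notin E$ and all large $r$ there is a $\lambda\le e^{-r/2}$ with $|g(\zeta)-f_\lambda(\zeta)|>c_0r/20-2$. ∎

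We turn to the limits of this example. Its set of divergence cannot be enlarged, and $o(t)$ cannot be replaced by $O(t)$.

**Theorem 2.** *For every weight $w$ and every $g\in H^2$, $f_\lambda\to g$ almost everywhere on $E$ as $\lambda\to0$. If*
$$\int_E\log\frac1w<\infty,\tag{2.1}$$
*then $f_\lambda\to g$ almost everywhere on the circle.*

The proof takes three lemmas. The first is a maximal inequality of Carleson type. Its plan, which is to select a few frequencies at each threshold and discard an exceptional set for each, is Carleson's [3]; compare the recent short proof of Fragkos and Krause [5]. We work along Brownian paths, since the argument will have to be stopped at the edge of an irregular region. The stochastic calculus used is in [10].

Let $Z$ be planar Brownian motion. For a martingale $Y=Y_0+\int\alpha\,dZ+\int\beta\,d\bar Z$ write $Y^+=\int\alpha\,dZ$. The quadratic variation of $Y^+$ is at most that of $Y$, so the Burkholder–Davis–Gundy inequalities give
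$$\mathbf E\sup|Y^+|^\mu\le C_\mu\,\mathbf E\sup|Y-Y_0|^\mu,\qquad\mu\ge2.\tag{2.2}$$
This also holds conditionally after a stopping time. For $\mu=2$ it holds for vectors, with any Hermitian seminorm and an absolute constant.

Let $\theta$ be analytic in the disc with $|\theta|<1$, and let $J=\{n_0,\dots,n_1\}$. For $x\in\mathbb C^J$ define
$$\|x\|_z^2=|x_{n_1}|^2+\frac1{1-|\theta(z)|^2}\sum_{n_0\le n<n_1}|x_n-\theta(z)x_{n+1}|^2 .$$
For $p\in J$ let $k^p_n=\theta^{p-n}$ if $n\le p$, and $k^p_n=\bar\theta^{\,n-p}$ if $n\ge p$. These functions are harmonic. A telescoping sum shows that $\langle x,k^p(z)\rangle_z=x_p$. In particular $\|k^p(z)\|_z=1$ and $|x_p|\le\|x\|_z$.

**Lemma 3.** *Let $m=(m_n)_{n\in J}$ and $U\ge0$ be harmonic in the disc. Suppose $\|m(z)\|_z^2\le U(z)$ on a relatively compact subdomain $\Omega$. Start $Z$ at $z_0\in\Omega$ and stop it on leaving $\Omega$. Then, with an absolute constant $C$,*
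$$\Pr\Big\{\max_n\sup_s|m_n(Z)^+_s|\ge\kappa\Big\}\le CU(z_0)/\kappa^2,\qquad\kappa>0.$$

**Proof.** Call the probability $\pi(\kappa)$. It suffices to find an absolute $l_0$ such that
$$U(z_0)\le8^{-l_0}\quad\text{implies}\quad\pi(1)\le1/8.\tag{2.3}$$
Indeed, restart the motion when the maximum first reaches $\kappa$, and apply (2.3) to $m/\kappa$. With the maximal inequality for $U(Z)$ this gives
$$\pi(2\kappa)\le\pi(\kappa)/8+8^{l_0}U(z_0)/\kappa^2.$$
Multiply by $4\kappa^2$ and take the supremum over $\kappa$, which is finite by (2.2). The lemma follows.

Assume then that $U(z_0)\le8^{-l_0}$, with $l_0$ large.

*Selection.* For each level $l\ge l_0$ we make a separate sequence of *marks* $(\sigma,p,c)$, each consisting of a stopping time, an index and a coefficient. The residual is $r_s=m(Z_s)-\sum ck^p(Z_s)$, summed over the marks of that level made so far. As soon as a coordinate of $r$ has modulus at least $2^{-l}$, we mark the time $\sigma$, the least such index $p$, and the value $c$ of that coordinate. Several marks may be made at one instant.

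Each mark lowers $\|r\|^2_{Z_\sigma}$ by $|c|^2$. Between marks, $\|m\|_z^2-\|r\|_z^2$ is a harmonic function of $z=Z_s$, by the reproducing property of $k^p$. Optional stopping, applied first to a bounded number of marks, gives $\mathbf E\sum|c|^2\le U(z_0)$. So at level $l$ the expected number of marks is at most $4^lU(z_0)$, and $\mathbf E\sum|c|\le2^l$.

Call $d=1-|\theta(Z_\sigma)|$ the *depth* of a mark. The continuous local martingale
$$X^l(s)=m(Z_s)-\sum_{\sigma\le s}c\big(k^p(Z_s)-k^p(Z_\sigma)\big)\tag{2.4}$$
equals $r_s+\sum_{\sigma\le s}ck^p(Z_\sigma)$. Therefore
$$|X^l_n(s)|\le2^{-l}+\sum_{\sigma\le s}|c|\,e^{-|n-p|d}.\tag{2.5}$$
Fix $l_1>l_0$ with $2^{l_1}\ge|J|$, and add to level $l_1$ the extra mark $(0,n_0,0)$.

*Exceptional events.* Fix $l_0<l\le l_1$, put $\epsilon=2^{-l}$, and consider the marks of levels $l-1$ and $l$ together. We claim that the following hold outside an event of probability at most $C\epsilon$.

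(a) $\sum|c|\le\epsilon^{-2}$.

(b) Let $(\sigma,p,c)$ be any of these marks, let $n\in J$ satisfy $|n-p|d\le2/\epsilon$, and let $Y$ be $X^{l-1}$ or $X^l$. If $|Y_n|\le4\epsilon$ on $[\sigma,s]$, then $|Y_n^+(s)-Y_n^+(\sigma)|\le2\sqrt\epsilon$.

Let $\nu$ be the first time that $U(Z_s)$ or $\sum_{\sigma\le s}|c|$ exceeds $\epsilon^{-2}$. It is finite with probability at most $C\epsilon$, which gives (a).

Condition on the past at a mark with $\sigma<\nu$, and write $\theta(Z_\sigma)=(1-d)\omega$ with $|\omega|=1$. Let $\nu'$ be the first later time at which $|\theta(Z_s)-\omega|=\epsilon^{-6}d$. The harmonic function $\operatorname{Re}\sqrt{1-\bar\omega\theta}$ is at least $(|\theta-\omega|/2)^{1/2}$, and equals $\sqrt d$ at $Z_\sigma$. So $\nu'$ is finite with probability at most $\sqrt2\,\epsilon^3$.

Let $I$ be the interval of indices admitted in (b), so that $|I|\le5/(\epsilon d)$. Put
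$$[x]^2=d^{-1}\sum_{n,n+1\in I}|x_n-\omega x_{n+1}|^2 .$$
If $|\theta(z)-\omega|\le\epsilon^{-6}d$, then $1-|\theta(z)|^2\le2\epsilon^{-6}d$, and hence
$$[x]^2\le(4\epsilon^{-6}+10\epsilon^{-13})\|x\|_z^2 .$$
Let $D$ be $Y-Y(\sigma)$, started at $\sigma$ and stopped at $\min(\nu,\nu')$. Estimating the terms of (2.4) separately gives $[D]\le C\epsilon^{-9}$. By (2.2), $\sup[D^+]\le\epsilon^{-11}$ except with probability $C\epsilon^4$.

Choose $I'\subset I$, with at most $C\epsilon^{-25}$ elements, so that each $n\in I$ has an $n'\in I'$ with $|n-n'|d\le\epsilon^{24}$. By the Schwarz inequality,
$$\big||x_n|-|x_{n'}|\big|\le\epsilon^{12}[x].$$
For each $n'\in I'$, stop $D_{n'}$ when its modulus reaches $9\epsilon$. By (2.2) with $\mu=56$, we have $|D^+_{n'}|\le\sqrt\epsilon$ until that time, except with probability $C\epsilon^{28}$.

Suppose that $\nu=\nu'=\infty$ and that none of these exceptions occurs. The hypothesis of (b) gives $|D_{n'}|\le8\epsilon+C\epsilon^3<9\epsilon$ on $[\sigma,s]$. Hence $|D^+_n(s)|\le\sqrt\epsilon+\epsilon$, as required. We have discarded conditional probability at most $C\epsilon^3$ for each mark, and the expected number of marks is at most $C\epsilon^{-2}$. This proves the claim.

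*Summation.* Outside an event of probability $C2^{-l_0}\le1/8$, there is no mark of level $l_0$, and (a) and (b) hold at every level. Fix such a path, an index $n$ and a time $t$. Let $\rho_l$ be the smaller of $t$ and the first time of a mark, of some level $l'\le l$, for which $|n-p|d\le2^{l'}$. Then
$$t=\rho_{l_0}\ge\dots\ge\rho_{l_1}=0,\qquad X^{l_0}=m(Z).$$
With $\epsilon=2^{-l}$ we shall show that
$$|(X^{l-1}_n)^+(\rho_{l-1})-(X^{l-1}_n)^+(\rho_l)|\le2\sqrt\epsilon,\tag{2.6}$$
$$|(X^{l-1}_n)^+(\rho_l)-(X^l_n)^+(\rho_l)|\le5\sqrt\epsilon.\tag{2.7}$$
Summing gives $|m_n(Z)^+_t|\le7\sum_{l>l_0}2^{-l/2}<1$, which proves (2.3). Put $\xi=\epsilon^{-2}e^{-1/(4\epsilon)}$. For large $l_0$ we have $\xi\le\epsilon\le\sqrt\epsilon/4$.

If $\rho_l<\rho_{l-1}$, then $\rho_l$ is the time of a mark of level $l$ with $|n-p|d\le1/\epsilon$. By (2.5), $|X^{l-1}_n|\le2\epsilon+\xi$ up to time $\rho_{l-1}$. Thus (2.6) follows from (b).

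For (2.7) write $\rho=\rho_l$. Every mark of level $l-1$ or $l$ made before $\rho$ has $|n-p|d>1/(2\epsilon)$. Since $k^p_n$ is analytic for $p>n$ and conjugate analytic otherwise,
$$\Delta_n(s):=(X_n^{l-1}-X_n^l)^+(s)=\sum_{\sigma<s,\ p>n}\pm c\big(\theta(Z_s)^{p-n}-\theta(Z_\sigma)^{p-n}\big),$$
where the sign depends on the level. We may suppose that the sum for $s=\rho$ is not empty. Among its marks choose one that minimizes $p-1/(4\epsilon d)$, and call its time, index and depth $\sigma_*,p_*,d_*$. Put
$$n'=\lfloor p_*-1/(2\epsilon d_*)\rfloor .$$
Then $n'\ge n$, $(p_*-n')d_*\le2/\epsilon$, and every mark in the sum satisfies
$$p-n'\ge\frac1{4\epsilon d}+\frac1{4\epsilon d_*}.$$
So the same marks enter $\Delta_n(\rho)$ and $\Delta_{n'}(\rho)$, and
$$|\Delta_{n'}(\sigma_*)|\le2\xi,\qquad|\Delta_n(\rho)-\theta(Z_\rho)^{n'-n}\Delta_{n'}(\rho)|\le2\xi .$$
The marks with $p<n$ are at least as far from $n'$ as from $n$. By (2.5), both $|X^{l-1}_{n'}|$ and $|X^l_{n'}|$ are therefore at most $2\epsilon+\xi$ on $[0,\rho]$. Applying (b) to each of them at $\sigma_*$ gives $|\Delta_{n'}(\rho)|\le4\sqrt\epsilon+2\xi$. Hence $|\Delta_n(\rho)|\le4\sqrt\epsilon+4\xi$, and (2.7) follows. ∎

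We return to the weight. Change the parameter by putting $R(t)=(I+(e^{2t}-1)T_w)^{-1}$, $t\ge0$. Let $Q_n$ be the spectral projection of the injective operator $T_w$ for $(0,e^{-2n}]$. The spectral theorem gives
$$\int_0^\infty\|R'(t)g\|^2dt+\sum_{n\ge0}\|R(n)g-Q_ng\|^2\le C\|g\|^2.\tag{2.8}$$
Hence $\sup_{n\le t\le n+1}|R(t)g-Q_ng|\to0$ almost everywhere. It remains to study $Q_ng$.

In the next two lemmas we assume (2.1). Write $\mathcal P$ for the Poisson integral. Let $\Phi$ be analytic, and real at $0$, with real part $y=\mathcal P\chi_E$. From now on $q_n$ is the outer function in (1.1) for $R(n)$, so that $q_0=1$. Then
$$\theta_n:=q_{n+1}/q_n=e^{-\Phi+A_n},$$
where $A_n$ is analytic, real at $0$, and has real part $\mathcal Pa_n$, with
$$a_n=\frac{\chi_E}2\log\frac{w+(1-w)e^{-2n}}{w+(1-w)e^{-2n-2}} .$$
The $a_n$ decrease with $n$ and satisfy $0\le a_n<1$. Their sum $a$ equals $\frac12\log(1/w)$ on $E$ and vanishes elsewhere, so it is integrable. In the disc we have $|\theta_n|<1$ and
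$$e^{-ny}\le|q_n|\le e^{-ny+\mathcal Pa}.\tag{2.9}$$

**Lemma 4.** *Let $F\in H^2$.*

(i) *For integers $N\ge1$ and all $\kappa>0$,*
$$\Big|\Big\{\max_{N\le n\le2N}|Q_nF|>\kappa\Big\}\Big|\le C\kappa^{-2}\|F\|^2+3N\|a_N\|_1 .$$

(ii) *If $w=\chi_E$, then $Q_nF\to0$ almost everywhere.*

**Proof.** Put $m_n=\mathcal P(\bar q_nF)$, $G_n=P(\bar q_nF)$ and $U=\mathcal P|F|^2$. Then $|m_n|^2\le U$, and we claim that
$$\sum_{n\ge0}\frac{|m_n-\theta_nm_{n+1}|^2}{1-|\theta_n|^2}\le U.\tag{2.10}$$
By composing with an automorphism of the disc, it suffices to check this at $0$. The operator $\Lambda=I-T_{\theta_n}T_{\bar\theta_n}$ is positive, and $G_{n+1}=T_{\bar\theta_n}G_n$. Thus
$$\begin{gathered}\langle\Lambda G_n,1\rangle=m_n(0)-\theta_n(0)m_{n+1}(0),\qquad\langle\Lambda1,1\rangle=1-|\theta_n(0)|^2,\\ \langle\Lambda G_n,G_n\rangle=\|G_n\|^2-\|G_{n+1}\|^2 .\end{gathered}$$
The Schwarz inequality and summation give (2.10).

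For (i) we may assume $N\|a_N\|_1<1$. Take $J=\{N,\dots,2N\}$ and $\theta=e^{-\Phi-1/N}$, and let $\mathcal A$ be the vector $(\sqrt NA_n)_{N\le n<2N}$. Where $|\mathcal A|<1$ we have
$$\sum_{N\le n<2N}|\theta_n-\theta|^2\le\sum_{N\le n<2N}(|A_n|+1/N)^2\le4/N.$$
Also $1-|\theta|^2\ge\max(1-|\theta_n|^2,\,1/(2N))$. So (2.10) gives $\|m(z)\|_z^2\le19U(z)$ on the set $\{|\mathcal A|<1\}$, which contains $0$.

Brownian motion from $0$ leaves this set before reaching the circle with probability at most $3N\|a_N\|_1$. To see this, note that $|\operatorname{Re}\mathcal A|\le N\mathcal Pa_N$. Stop the motion if the latter function reaches $1$, an event of probability at most $N\|a_N\|_1$. For the stopped motion,
$$\mathbf E|\mathcal A|^2\le2\,\mathbf E|\operatorname{Re}\mathcal A|^2\le2N\|a_N\|_1,$$
and Doob's inequality applies.

Now use Lemma 3 on the component containing $0$ of $\{|\mathcal A|<1,\ |z|<r\}$, and let $r\to1$. We have $m_n(Z)^+=G_n(Z)-G_n(0)$ and $|G_n(0)|\le\|F\|$. Almost surely $G_n(Z_s)$ tends to the boundary value of $G_n$ at the exit point, which is uniformly distributed. Since $|R(n)F|\le|G_n|$, we obtain (i) for $R(n)F$, and then for $Q_nF$ by (2.8).

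In case (ii) every $\theta_n$ equals $e^{-\Phi}$. With this choice of $\theta$ and any $J=\{0,\dots,N\}$, we have $\|m(z)\|_z^2\le2U(z)$ throughout the disc. The same argument gives $|\{\sup_n|Q_nF|>\kappa\}|\le C\kappa^{-2}\|F\|^2$. Apply this to $Q_NF$ and let $N\to\infty$. ∎

Lemma 4(i) controls each dyadic block of indices. To join the blocks, we show that along a dyadic sequence the weight can be replaced by $\chi_E$.

**Lemma 5.** *For $g\in H^2$, $Q_{2^k}g\to0$ almost everywhere as $k\to\infty$.*

**Proof.** Put $g_{-1}=g-Q_1g$ and $g_j=(Q_{2^j}-Q_{2^{j+1}})g$ for $j\ge0$. Run $Z$ from $0$ until it reaches the circle, at time $\tau$. Fix $K>\|a\|_1$. Let $\sigma$ be the first time that $\mathcal Pa(Z_s)=K$, or $\tau$ if there is none. For $l\ge0$ let $\mathbf 1_l$ be the indicator of the times $s<\sigma$ at which $2^{-l-1}<y(Z_s)\le2^{-l}$, and put
$$\Pi_lF=\int\mathbf 1_lF'(Z)\,dZ .$$
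Then $\|\Pi_lF\|\le\|F\|$ and $\sum_l\Pi_lF=F(Z_\sigma)-F(0)$. We claim that
$$\|\Pi_lg_j\|\le C_K2^{-|j-l|/4}\|g_j\|.\tag{2.11}$$
This is clear for $j\le l<j+4$.

If $l<j$, write $g_j=qF$ with $q=q_{2^j}$. Then $\|F\|^2=\langle R(2^j)^{-1}g_j,g_j\rangle\le2\|g_j\|^2$, and
$$g_j'=2q^{1/2}(q^{1/2}F)'-qF'.$$
By (2.9), $|q(Z)|\le\exp(K-2^{j-l-1})$ when $\mathbf 1_l=1$. This gives (2.11).

If $l\ge j+4$, put $n=2^{\lfloor(j+l)/2\rfloor}$, $q=q_n$ and $\delta=n2^{-l}\le2^{(j-l)/2}$. Let
$$H=\int\mathbf 1_l\,(g_j'/q)(Z)\,dZ .$$
By (2.9), $\|H_\tau\|\le e\|\Pi_lg_j\|$. Both $H$ and $q(Z)$ are integrals against $dZ$, so Itô's formula has no correction term:
$$\Pi_lg_j=q(Z_\tau)H_\tau-\int H\,dq(Z).$$
Take the inner product with $g_j(Z_\tau)$. Since conjugate analytic functions of $Z_\tau$ are orthogonal to $H_\tau$,
$$\|\Pi_lg_j\|^2\le\|P(\bar qg_j)\|\,\|H_\tau\|+\|g_j\|\,\Big\|\int H\,dq(Z)\Big\|.$$
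As $n\ge2^{j+2}$, we have $\|P(\bar qg_j)\|^2=\langle R(n)g_j,g_j\rangle\le e^{-n}\|g_j\|^2$.

The running maximum $H_*$ of $|H|$ increases only when $y(Z)\le2^{-l}$, and then $1-|q(Z)|^2\le2\delta$. The conditional expectation of the quadratic variation of $q(Z)$ remaining after time $s$ is at most $1-|q(Z_s)|^2$. Integration by parts and Doob's inequality therefore give
$$\Big\|\int H\,dq(Z)\Big\|^2\le\mathbf E\int H_*^2\,d\langle q(Z)\rangle\le\mathbf E\int(1-|q(Z)|^2)\,dH_*^2\le8\delta\|H_\tau\|^2 .$$
Thus $\|\Pi_lg_j\|\le e(e^{-n/2}+\sqrt{8\delta})\|g_j\|$, and (2.11) is proved.

Now
$$(Q_{2^k}g)(Z_\sigma)-(Q_{2^k}g)(0)-\sum_{l\ge k}\Pi_lg=\sum_{l<k\le j}\Pi_lg_j-\sum_{j<k\le l}\Pi_lg_j .$$
The right side has norm at most $C_K\sum_j2^{-|j-k|/4}\|g_j\|$, which is square summable in $k$. Since $(Q_{2^k}g)(0)\to0$, it follows that
$$(Q_{2^k}g)(Z_\sigma)-\sum_{l\ge k}\Pi_lg\longrightarrow0\quad\text{almost surely.}$$

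The outer functions of the weight $\chi_E$ also satisfy (2.9). So the same conclusion holds for its spectral projections, with the same $\sigma$ and the same $\Pi_l$. Subtracting and using Lemma 4(ii), we find that $(Q_{2^k}g)(Z_\tau)\to0$ almost surely on $\{\sigma=\tau\}$. This event has probability at least $1-\|a\|_1/K$. Let $K\to\infty$. ∎

**Proof of Theorem 2.** For any weight, $\int w|Q_ng|^2\le e^{-2n}\|g\|^2$. So $Q_ng\to0$ almost everywhere on $E$, and (2.8) gives the first assertion.

Assume (2.1), and let $g_j$ be as in Lemma 5. For $2^j\le n\le2^{j+1}$,
$$Q_ng=Q_ng_j+Q_{2^{j+1}}g .$$
The last term tends to zero almost everywhere by Lemma 5. We have $\sum\|g_j\|^2=\|g\|^2$, and since the $a_n$ decrease, $\sum_{j\ge0}2^j\|a_{2^j}\|_1\le2\|a\|_1$. By Lemma 4(i) and the Borel–Cantelli lemma,
$$\max_{2^j\le n\le2^{j+1}}|Q_ng_j|\to0\quad\text{almost everywhere.}$$
Thus $Q_ng\to0$ almost everywhere, and (2.8) completes the proof. ∎

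For an application, let the zero set of $w$ be closed and nonempty, possibly of positive measure, with complementary arcs $I_k$. Suppose that $w$ is at least a positive multiple of some power of the distance to that set. Then (2.1) holds whenever $\sum|I_k|\log(1/|I_k|)<\infty$, and the extremal elements converge almost everywhere for every $g\in H^2$.

We do not claim that (2.1) is necessary for each individual weight, and we have not decided whether $g$ in Theorem 1 can be taken bounded.

**References**

1. L. Baratchart, J. Grimm, J. Leblond and J. R. Partington, *Asymptotic estimates for interpolation and constrained approximation in $H^2$ by diagonalization of Toeplitz operators*, Integral Equations Operator Theory **45** (2003), 269–299.
2. L. Baratchart, J. Leblond and F. Seyfert, *Constrained extremal problems in $H^2$ and Carleman's formulae*, Sb. Math. **209** (2018), 922–957.
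3. L. Carleson, *On convergence and growth of partial sums of Fourier series*, Acta Math. **116** (1966), 135–157.
4. P. Davis, *An application of doubly orthogonal functions to a problem of approximation in two regions*, Trans. Amer. Math. Soc. **72** (1952), 104–137.
5. A. Fragkos and B. Krause, *A real-variable proof of the weak-type Carleson theorem*, arXiv:2612.43917.
6. G. M. Goluzin and V. I. Krylov, *Generalization of a formula of Carleman and its application to analytic continuation*, Mat. Sb. **40** (1933), 144–149.
7. M. G. Krein and P. Ja. Nudelman, *Certain new problems for functions of a Hardy class and for continual families of functions with double orthogonality*, Dokl. Akad. Nauk SSSR **209** (1973), 537–540.
8. G. Mnatsakanyan, *On almost everywhere convergence of Malmquist–Takenaka series*, arXiv:2105.09552.
9. D. J. Patil, *Representation of $H^p$-functions*, Bull. Amer. Math. Soc. **78** (1972), 617–620.
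10. D. Revuz and M. Yor, *Continuous martingales and Brownian motion*, 3rd ed., Springer, Berlin, 1999.
11. M. Rosenblum, *Some Hilbert space extremal problems*, Proc. Amer. Math. Soc. **16** (1965), 687–691.
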